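\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\PoM}{\mathrm{PoM}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Manipulability in Temporal Voting:\\ A Tight Factor of Two for Proportional Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much proportional representation survives in temporal voting when a set of voters misreport and each of them strictly gains. Borodin and Lueger showed that, over many rounds, a rule satisfying proportional justified representation (PJR) still gives every truly cohesive group a $1/n$ fraction of its quota, where $n$ is the number of voters. We prove that the best fraction an asymptotically proportional rule can guarantee tends to exactly $1/2$ as $n$ grows, when the number of alternatives is unrestricted. If at most a fraction $\varphi$ of the group misreports, possibly together with outsiders, the limit is $\max(1-\varphi,1/2)$. The impossibility covers offline rules and assumes no anonymity, neutrality or efficiency. It is matched by every rule satisfying extended justified representation (EJR), and by an online rule that satisfies EJR up to an additive constant depending on $n$. In contrast, Temporal Serial Dictator guarantees exactly $1/n$, and Perpetual Phragm\'en with lexicographic tie-breaking guarantees $\Theta(1/n)$.
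\end{abstract}

\section{Introduction}

A film club chooses one film each week by approval vote. A fifth of its members like documentaries, so a proportional rule promises that in a fifth of the weeks the film will please at least one of them. The promise refers to the ballots that are cast. Some of these members may find it worthwhile to trade their votes to another faction. Everyone who takes part in the trade gains, but the rule no longer sees the documentary group. How much of the promise can be kept?

Borodin and Lueger \cite{BL} call this loss the \emph{price of manipulability}. They consider reports in which every voter who lies is strictly better off than under truthful voting, and show that a PJR rule asymptotically loses a factor of at most $n$ \cite[Section 6.2]{BL}. They offer this bound as a benchmark for asymptotically proportional rules, and leave open whether any rule is that bad.

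We determine how far the bound can be improved. For the online rules that they identify as satisfying PJR, exactly or asymptotically, the factor is linear in $n$. A different rule brings it down to $2$. In large electorates no proportional rule does better.

\subsection{Our contributions}

In Section \ref{sec:known} we show that Temporal Serial Dictator has price exactly $n$, although it is strategyproof. Perpetual Phragm\'en with lexicographic tie-breaking has price at least $\lfloor n^2/4\rfloor/n$ for $n\ge6$.

In Section \ref{sec:upper} we observe that EJR, even up to an additive constant, bounds the price by $2$. We then assemble from known tools an online, online strategyproof rule with this property.

In Section \ref{sec:lower} we prove our main result, the matching lower bound. It applies to every rule that satisfies weak PJR asymptotically, given sufficiently many voters and alternatives. For every $\varphi<1/2$, there is a profitable manipulation in which at most a fraction $\varphi$ of some cohesive group lies, and the group keeps at most $1-\varphi+o(1)$ of its quota as $n\to\infty$. The honest members of a group are entitled to $1-\varphi$ on their own. Thus, in the worst case, no proportional rule can save any fixed part of the share of a lying minority. The liars may include voters outside the group, and, as in \cite{BL}, their reports need not form an equilibrium.

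\section{Preliminaries}

\subsection{The model}

There are $n$ voters $N=\{v_1,\dots,v_n\}$ and $T$ rounds. In round $t$, voter $v$ approves a nonempty subset $A_t(v)$ of a finite set $C_t$ of alternatives. We write $A$ for the profile of approvals in all rounds. A voting rule $\vr$ is deterministic and returns a sequence $\vr(A)\in C_1\times\dots\times C_T$. It is \emph{online} if its choice in round $t$ depends only on rounds $1,\dots,t$. Rules may be offline unless stated otherwise. A profile is \emph{static} if the alternatives and ballots are the same in every round.

\subsection{Definitions}

The \emph{satisfaction} of a group $G\subseteq N$ with an outcome $\bar w$, measured by the approvals $A$, is
\[
\sat_A(G,\bar w)=\Big|\Big\{t:\bar w_t\in\bigcup_{v\in G}A_t(v)\Big\}\Big|.
\]
A nonempty group is \emph{$\ell$-cohesive} if in at least $\ell$ rounds its members approve a common alternative. We call $\ell|G|/n$ its \emph{quota}.

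\begin{definition}[Proportionality]
A rule satisfies PJR if $\sat_A(G,\vr(A))\ge\lfloor\ell|G|/n\rfloor$ for every $A$ and every $\ell$-cohesive $G$. It satisfies EJR if some single member of $G$ always has this much satisfaction. Weak PJR (wPJR) is PJR for $\ell=T$ only. An axiom holds \emph{up to $\kappa$} if it holds with the bound $\ell|G|/n-\kappa$, and \emph{asymptotically} if it holds with the bound $\ell|G|/n-o(T)$.
\end{definition}

Here and below, the function $o(T)$ may depend on the rule and on $n$, but not on the instance. An online rule is \emph{online strategyproof} (OSP) \cite{BL} if no voter can increase her satisfaction in a round by changing only her ballot for that round.

\begin{definition}[Profitable manipulation]
Let $A$ be the true profile and $\tilde A$ the reported one. A voter is a \emph{liar} if her ballots in $A$ and $\tilde A$ differ, and is \emph{honest} otherwise. We call $\tilde A$ a \emph{profitable manipulation} of $A$ if $\sat_A(v,\vr(\tilde A))>\sat_A(v,\vr(A))$ for every liar $v$.
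\end{definition}

These are the strategic profiles of \cite[Section 6.2]{BL}. The next definition formalizes the ratio studied there, and adds a parameter for the number of liars inside the group.

\begin{definition}[Price of manipulability]
For $\varphi\in[0,1]$, the \emph{guarantee} $\gamma_n(\vr,\varphi)$ is the supremum of all $\gamma$ such that
\[
\sat_A(G,\vr(\tilde A))\ge\gamma\cdot\frac{\ell|G|}{n}-o(T)
\]
for every $n$-voter profile $A$, every profitable manipulation $\tilde A$ of $A$, and every group $G$ that is $\ell$-cohesive in $A$ and contains at most $\varphi|G|$ liars. The \emph{price of manipulability} is $\PoM_n(\vr)=1/\gamma_n(\vr,1)$.
\end{definition}

\section{Related work}

Temporal voting was introduced by Lackner \cite{Lackner}, and Bulteau et al.\ \cite{Bulteau} brought the justified representation axioms to it. Chandak et al.\ \cite{CGP} prove that Perpetual Phragm\'en satisfies PJR and that an offline rule satisfies EJR. Elkind et al.\ \cite{EOPT} show that no online rule satisfies EJR exactly. The welfare cost of proportionality is studied in \cite{ENT,Teh}, and free-riding in \cite{LMN}.

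The closest work is that of Borodin and Lueger \cite{BL}. Besides the factor $n$, they show that under PJR a single liar costs her group at most about her own share. Both results limit the damage that liars can do. We know of no later improvement, and of no earlier result showing that a constant fraction of the quota must be lost.

Strategyproofness conflicts with proportionality, under efficiency assumptions, in multi-winner voting \cite{Peters} and in budget division \cite{BBPS}. These theorems show that a manipulation exists, without measuring the harm it does. Lee \cite{Lee} asks whether equilibria of multi-winner elections are proportional for the true preferences. In budget division, Aziz et al.\ \cite{ALV} show that a liar can at most double her utility under the Nash product rule, and that this is optimal within several classes of rules. Their factor $2$ measures what liars gain, whereas ours measures what a group loses. Temporal Serial Dictator separates the two notions: no single liar gains anything, yet its price is $n$.

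Our online rule combines the average fair share property of the Nash product rule \cite{ABM} with a weight update in the style of Blackwell approachability \cite{Blackwell} and herding. Bounding such weights by the perceptron cycling theorem \cite{BlockLevin} follows Gelfand et al.\ \cite{Gelfand}. Our lower bound uses Ramsey's theorem to make a rule depend only on the order of names, a technique of Yao \cite{Yao} and of Naor and Stockmeyer \cite{NS}. One step also uses McNaughton's wrap-around rule \cite{McN}.

\section{The price of manipulability of known online rules}\label{sec:known}

We first record what the arguments of \cite{BL} give in our notation.

\begin{proposition}\label{prop:base}
If $\vr$ satisfies PJR asymptotically, then $\gamma_n(\vr,\varphi)\ge\max(1-\varphi,1/n)$.
\end{proposition}
\begin{proof}
The honest members of $G$ remain $\ell$-cohesive in $\tilde A$, which gives $1-\varphi$. Every voter is $T$-cohesive by herself. So an honest voter has satisfaction at least $T/n-o(T)$ in $\vr(\tilde A)$, and a liar has that much already in $\vr(A)$. No quota exceeds $T$, which gives $1/n$.
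\end{proof}

\subsection{Temporal Serial Dictator}

Temporal Serial Dictator (TSD) cycles through the voters and applies a fixed choice function $\chi$ to the ballot of the current voter. It is strategyproof and satisfies PJR asymptotically \cite{BL}.

\begin{proposition}
For $n\ge2$ and every choice function, $\PoM_n(\mathrm{TSD})=n$.
\end{proposition}
\begin{proof}
Take $2n+1$ alternatives. By averaging over pairs, there are distinct $g,x_1,\dots,x_n$ with $\chi(\{g,x_i\})=x_i$ for all $i$. Let $T=qn$ and let $v_i$ approve $\{g,x_i\}$ in every round. Under truthful voting each voter has satisfaction $q$.

Now let everyone report $\{g\}$ in the first $q+1$ rounds, and afterwards a single alternative that nobody truly approves. Each voter has satisfaction $q+1$, so the manipulation is profitable. The group $N$ also has satisfaction $q+1$, while its quota is $qn$. Letting $q\to\infty$ gives $\PoM_n\ge n$, and Proposition \ref{prop:base} gives equality.
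\end{proof}

\subsection{Perpetual Phragm\'en}

Perpetual Phragm\'en (PP) keeps a load $\lambda_i$ for each voter, initially $0$. In each round it finds a group $S$ with a common alternative that minimizes $(1+\sum_{v_i\in S}\lambda_i)/|S|$. It selects such an alternative and sets all loads in $S$ to this value. We break ties lexicographically.

\begin{proposition}
For $n\ge6$, we have $\lfloor n^2/4\rfloor/n\le\PoM_n(\mathrm{PP})\le n$.
\end{proposition}
\begin{proof}
The upper bound is Proposition \ref{prop:base}. Let $k=\lfloor n/2\rfloor$ and $G=\{v_1,\dots,v_k\}$, and take $q$ periods of $n$ rounds. The alternatives are $g,x_1,\dots,x_n,y_1,\dots,y_k$. Voter $v_i$ approves $\{x_i\}$, except that in the last $n-k$ rounds of each period the members of $G$ approve $\{g\}$. The quota of $G$ is $qk(n-k)/n$.

Suppose that voting is truthful and all loads equal $\lambda$ at the start of a period. The first $k$ rounds go to $v_1,\dots,v_k$. After that every subgroup of $G$ has value above $\lambda+1$, so the remaining rounds go to $v_{k+1},\dots,v_n$, and the loads are equal again. Each member of $G$ therefore has satisfaction $q$.

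Now let all of $G$ report $\{y_1\}$ in round $1$, which gives each of them load $1/k$. Afterwards $v_i\in G$ reports $\{y_i\}$, with two exceptions. Voter $v_1$ reports $\{g\}$ in round $n-k+2$ of each period, and $v_2$ reports $\{g\}$ in round $n-k+3$ of the first period. From round $2$ on the ballots are distinct singletons, so PP serves $v_{k+1},\dots,v_n,v_1,\dots,v_k$ cyclically. Hence $g$ wins in all $q+1$ exceptional rounds. It is truly approved in these rounds, because $k<n-k+2$ and $n-k+3\le n$. No other winner is truly approved by anyone in $G$. So every liar gains, and $G$ has satisfaction $q+1$. Let $q\to\infty$.
\end{proof}

\section{The existence of rules that keep half of the quota}\label{sec:upper}

In both examples the members of a large group are served one at a time, so each of them gains from a very small common reward. EJR prevents this.

\begin{proposition}\label{prop:ejr}
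Let $\vr$ satisfy EJR up to $\kappa$, let $\tilde A$ be a profitable manipulation of $A$, and let $G$ be $\ell$-cohesive in $A$ and contain $j$ liars. Then
\[
\sat_A(G,\vr(\tilde A))\ge\frac{\ell}{n}\max(|G|-j,\ j)-\kappa .
\]
In particular, if $\kappa=o(T)$, then $\gamma_n(\vr,\varphi)\ge\max(1-\varphi,1/2)$.
\end{proposition}
\begin{proof}
The honest members of $G$, if any, are $\ell$-cohesive in $\tilde A$. So one of them has satisfaction at least $\ell(|G|-j)/n-\kappa$ in $\vr(\tilde A)$. The liars in $G$, if any, are $\ell$-cohesive in $A$. So one of them has satisfaction at least $\ell j/n-\kappa$ in $\vr(A)$, and more in $\vr(\tilde A)$.
\end{proof}

Thus the offline EJR rule of \cite{CGP} has price at most $2$. Exact EJR is impossible online, but an additive error is harmless here.

\subsection{Nash Tracking}

For $c\in C_t$, let $\mathbf 1_{t,c}\in\{0,1\}^n$ indicate the voters who approve $c$ in round $t$. Let $\pi_t$ maximize $\prod_i\pi_{t,i}$ over the convex hull of these vectors. Ballots are nonempty, so $\pi_t$ is positive, and it is unique by strict concavity of the logarithm.

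\begin{algorithm}[H]
\caption{Nash Tracking}
$a\gets(0,\dots,0)\in\mathbb R^n$\;
\For{$t=1$ \KwTo $T$}{
$\bar w_t\gets$ the lexicographically first $c\in C_t$ maximizing $\langle a,\mathbf 1_{t,c}\rangle$\;
$a\gets a+\pi_t-\mathbf 1_{t,\bar w_t}$\;
\lForEach{$i$ with $a_i<0$}{$a_i\gets a_i+1$}
}
\end{algorithm}

We use the perceptron cycling theorem \cite{BlockLevin}. It states that for every finite $F\subset\mathbb R^n$ there is a number $\kappa$ with the following property. If $a^0=0$ and $a^{j+1}=a^j+f^j$, where $f^j\in F$ and $\langle a^j,f^j\rangle\le0$, then $\|a^j\|\le\kappa$ for all $j$.

\begin{theorem}\label{thm:upper}
Nash Tracking is online, is OSP, and satisfies EJR up to a constant $\kappa_n$ that depends only on $n$. Hence its guarantee is at least $\max(1-\varphi,1/2)$ for all $n$ and $\varphi$.
\end{theorem}
\begin{proof}
At the start of a round the weights $a_i$ are nonnegative and are determined by earlier rounds. A voter who dislikes the winner can neither lower its score nor raise the score of an alternative she likes. So the rule is OSP.

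Every update $f$ of $a$ satisfies $\langle a,f\rangle\le0$. For $f=\pi_t-\mathbf 1_{t,\bar w_t}$, this holds because $\pi_t$ is a convex combination of the vectors $\mathbf 1_{t,c}$. For the $i$th unit vector, it holds because $a_i<0$. The vector $\pi_t$ depends only on the set $\{\mathbf 1_{t,c}:c\in C_t\}\subseteq\{0,1\}^n$, so the updates come from a finite set determined by $n$. Thus $\|a\|\le\kappa_n$ throughout. Summing the updates gives
\[
\sat_A(v_i,\bar w)\ge\sum_t\pi_{t,i}-\kappa_n .
\]
Suppose that all members of $G$ approve $c$ in round $t$. Optimality of $\pi_t$ in the direction of $\mathbf 1_{t,c}$ gives $\sum_{v_i\in G}1/\pi_{t,i}\le n$. By Cauchy--Schwarz, $\sum_{v_i\in G}\pi_{t,i}\ge|G|^2/n$. So the members of an $\ell$-cohesive group have average satisfaction at least $\ell|G|/n-\kappa_n$. Proposition \ref{prop:ejr} gives the last claim.
\end{proof}

\section{A matching lower bound for all proportional rules}\label{sec:lower}

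\begin{theorem}\label{thm:lower}
Let $\varphi\in(0,1/2)$ and $\eps\in(0,\varphi/2]$ be rational. There is an $n_0$ such that for every $n\ge n_0$ there is an $m$ with the following property. Let $\vr$ satisfy wPJR asymptotically. For all sufficiently large $T$, there are static profiles $A,\tilde A$ with $n$ voters and $m$ alternatives, and a group $G$ that is $T$-cohesive in $A$, such that
\begin{enumerate}
\item[(i)] $\tilde A$ is a profitable manipulation of $A$ in which every liar gains at least $T/n$;
\item[(ii)] there are at most $n_0$ liars, and at most $\varphi|G|$ of them belong to $G$;
\item[(iii)] $\sat_A(G,\vr(\tilde A))\le(1-\varphi+4\eps)\,T|G|/n$.
\end{enumerate}
\end{theorem}

We call such a triple $(A,\tilde A,G)$ a \emph{witness}. The idea of the proof is as follows. We build many alternatives, each supported by layers of voters of geometrically decreasing size. Inner voters are shared among so many alternatives that the outermost layers make up nearly the whole electorate. A typical alternative can then win only about the share of its outermost layer.

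We remove the layers one at a time, by letting their members lie. Suppose that an alternative wins noticeably more often after a layer is removed. Then that layer can profit while spending its votes elsewhere, and together with the next layer it forms a witness. If this never happens, we reach a large group whose common alternative rarely wins, and a small common reward again produces a witness.

Two difficulties remain. The rule might recognize which group is under attack and protect it. We prevent this by hiding the meaning of the liars' ballots. Also, all the other liars must strictly gain. We pay them from \emph{reserves}, which are sets of voters on which every proportional rule leaves a surplus.

\subsection{Hiding the names of alternatives}

The \emph{frequency} of an alternative in a static profile is the fraction of rounds in which the rule selects it. An alternative is \emph{used} if it appears on some ballot.

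\begin{lemma}\label{lem:ramsey}
For all $n,r$ and $\eta>0$ there is an $m$ such that, for every rule and every $T$, some $r$-element set $X\subseteq[m]$ has the following properties. Consider static $n$-voter profiles with alternative set $[m]$ and all ballots contained in $X$.
\begin{enumerate}
\item[(a)] Every unused alternative of $X$ has frequency at most $\eta$.
\item[(b)] If an order-preserving bijection between the used alternatives turns one profile into another, then the frequencies of corresponding alternatives differ by at most $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify each $Y\subseteq[m]$ of size at most $r$ with $[|Y|]$ in increasing order. Colour $Y$ by the table that lists $\lfloor f/\eta\rfloor$ for the frequency $f$ of each element of $Y$ in each static profile with ballots contained in $Y$. The number of colours is bounded in terms of $n,r,\eta$. Put $J=\lfloor1/\eta\rfloor+1$. By Ramsey's theorem, for large $m$ there is a set of $rJ$ alternatives whose subsets of any one size up to $r$ all have the same colour. Cut this set into $r$ consecutive intervals of length $J$, and let $X$ consist of their first elements. Then (b) holds.

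For (a), let $Y$ be the set of used alternatives and let $x\in X\setminus Y$. For each $x'$ in the interval of $x$, the sets $Y\cup\{x\}$ and $Y\cup\{x'\}$ have the same colour, and $x$ and $x'$ occupy the same position in them. If $x$ had frequency at least $\eta$, so would all $J$ of these alternatives. This is impossible because $J\eta>1$.
\end{proof}

\subsection{The electorate}

Put $\theta=\varphi/(1-\varphi)<1$. Choose an integer $K$, then $\delta$, then an integer $D$, with
\[
\theta^K\le\frac{\eps}{4},\qquad \delta=\frac{\eps}{15(K+1)},\qquad D\ge\max\Big(4,\frac{2}{\theta\delta}\Big).
\]
Let $s$ be sufficiently large in terms of these constants, and put $s_k=\theta^ks$ for $0\le k\le K$. We choose $s$ so that $\varphi s$ and all $s_k$ and $\delta s_k$ are integers. In particular $\eps s_k\ge\delta s_k\ge1$.

\paragraph{Hypergraphs.} The hypergraph $H_0$ has $s$ points and one edge containing all of them. The \emph{head} of this edge is the whole edge. To build $H_k$, take the grid $V^D$, where $V$ is the point set of $H_{k-1}$, and place a copy of $H_{k-1}$ on every axis-parallel \emph{line}. Enlarge each edge of each copy by $s_k$ new points of its own, which form its head in $H_k$. The enlarged edges are the edges of $H_k$.

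Let $H_k$ have $\nu_k$ points, of which $w_k$ lie in heads, and let it have $\Lambda_k$ lines. Then $\nu_0=w_0=s$ and
\[
\Lambda_k=D\nu_{k-1}^{D-1}\ge Ds^3,\qquad w_k=\theta\Lambda_kw_{k-1},\qquad \nu_k=w_k+\Lambda_k\nu_{k-1}/D .
\]
If $\nu_{k-1}\le2w_{k-1}$, the last summand is at most $2w_k/(\theta D)\le\delta w_k$. So $\nu_k\le(1+\delta)w_k$ by induction. Every edge has at most $\sigma=(K+1)s$ points.

From now on, points and edges are those of $H_K$. The set of all points is the \emph{copy of level $K$}, and the lines of a copy of level $k\ge1$ are \emph{copies of level $k-1$}. For a copy $S$ of level $k$, let $E(S)$ be the set of edges with at least two points in $S$. Distinct lines of a grid share at most one point, so downward induction on $k$ gives the following.
\begin{enumerate}
\item[(H1)] The map $e\mapsto e\cap S$ is a bijection from $E(S)$ to the edges of the copy of $H_k$ on $S$. We write $e_k$ for the head of $e\cap S$. Its $s_k$ points lie in no other edge of $E(S)$.
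\item[(H2)] If $k\ge1$, the sets $E(L)$ for the lines $L$ of $S$ partition $E(S)$ into $\Lambda_k$ equal parts. Each point of $S$ lies on at most $D$ of these lines, and the points of the heads $e_k$ lie on none.
\end{enumerate}

\paragraph{Parties.} Each point is a \emph{party} of weight $1$. For $k=1,\dots,K$ we add five parties of weight $b_k=\delta w_k$ each, which form \emph{reserve $k$}. A copy of level $k$ and reserves $1,\dots,k$ have total weight $z_k=\nu_k+5(b_1+\dots+b_k)$. For large $s$ we have $w_j\ge2w_{j-1}$ for all $j\ge1$, and so
\begin{equation}\label{eq:z}
z_k+1\le(1+12\delta)w_k\le2w_k .
\end{equation}
Since $b_k=\delta\theta\Lambda_kw_{k-1}$ and $\Lambda_k\ge Ds^3$, for large $s$ and all $k\ge1$ we also have
\begin{equation}\label{eq:large}
z_{k-1}+4\le\frac{b_k}{28}\qquad\text{and}\qquad\frac{56\sigma^2D}{\delta}\le\delta\Lambda_k .
\end{equation}

A \emph{type} is a set of parties of one of four kinds: the empty set, a single point, an edge, or a pair of parties from the same reserve. Let $B$ be three times the number of types. A party of weight $b$ consists of $Bb$ voters, so the parties have $n_0=Bz_K$ voters in total. Fix $n\ge n_0$. The other $n-n_0$ voters belong to no party and will never lie.

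\paragraph{Alternatives.} Consider all triples $(v,Q,\tau)$, where $v$ is a voter, $Q$ is a set of parties, and $\tau$ is a type disjoint from $Q$. We call $\tau$ the type of the triple. Order the triples so that those with the same $(v,Q)$ are consecutive, and let $r$ be their number. Put $\xi=1/(Bn)$, and take $m$ from Lemma \ref{lem:ramsey} with $\eta=\xi B/(rn)$.

Now fix $\vr$ and a sufficiently large $T$, and identify the triples, in order, with the elements of $X$. The \emph{full ballot} of a party consists of all triples whose type contains it. All profiles below are static and have their ballots in $X$.

The \emph{mass} of a set of alternatives is $n/B$ times its total frequency. Thus the total mass is $n/B$, a party's quota corresponds to mass equal to its weight, and $T/n$ rounds correspond to mass $1/B$. Asymptotic wPJR and Lemma \ref{lem:ramsey} give the only three facts about $\vr$ that we use.
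\begin{enumerate}
\item[(M1)] If $j$ voters report a common alternative, the union of their ballots has mass at least $j/B-\xi$.
\item[(M2)] The unused alternatives of $X$ have total mass at most $\xi$.
\item[(M3)] Under an order-preserving renaming of the used alternatives, the mass of any set of them changes by at most $\xi$.
\end{enumerate}
For the rest of the proof we assume, towards a contradiction, that there is no witness.

\subsection{Configurations}

\begin{definition}[Configuration]
Let $S$ be a copy of level $k$. Let $Q$ consist of the points of $S$, all parties of reserves $1,\dots,k$, and exactly one party of each later reserve. A profile is a \emph{configuration on $S$}, with \emph{active set} $Q$, if the members of the parties in $Q$ cast their full ballots, and every other voter $v$ approves a single alternative $(v,Q_v,\emptyset)$ with $Q_v\supseteq Q$.
\end{definition}

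Let $P$ be a configuration on $S$. For $e\in E(S)$, let $x_P(e)$ be the mass of the alternatives of type $e$. Let $h_P(e)$ be the mass of the alternatives approved by at least one point of $e_k$. For $p\in S$, let $y_P(p)$ be the mass of the alternatives whose type meets $S$ in exactly $\{p\}$. The full ballot of $p$ then has mass
\begin{equation}\label{eq:util}
y_P(p)+\sum_{e\in E(S):\,p\in e}x_P(e).
\end{equation}
We call $e$ \emph{rich} in $P$ if $h_P(e)>(1+\eps)s_k$.

\begin{lemma}\label{lem:budget}
In a configuration $P$ on a copy $S$ of level $k$, the alternatives approved by points of $S$ or by reserves $1,\dots,k$ have mass at most $z_k+1$. At most a fraction $13\delta/\eps$ of the edges in $E(S)$ are rich.
\end{lemma}
\begin{proof}
Split the other $n-Bz_k$ voters into groups: each active party of a later reserve is a group, and each remaining voter is a group by herself. The ballots of these groups are disjoint from one another and from the alternatives in the statement. By (M1) they have total mass at least $n/B-z_k-n\xi$. Since $n\xi\le1$, the first claim follows.

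By (H1), the heads of distinct edges of $E(S)$ approve disjoint sets of alternatives. So \eqref{eq:z} gives $\sum_eh_P(e)\le(1+12\delta)w_k$. There are $w_k/s_k\le\delta w_k$ edges in $E(S)$, and hence
\[
\sum_{e\in E(S)}\big(h_P(e)-s_k+1\big)\le13\delta w_k .
\]
Every term is nonnegative by (M1), and the term of a rich edge exceeds $\eps s_k$.
\end{proof}

At level $0$ the common alternatives must have substantial mass.

\begin{lemma}\label{lem:bottom}
If $P$ is a configuration on a copy $S$ of level $0$ and $E(S)=\{e\}$, then $x_P(e)>\eps s$.
\end{lemma}
\begin{proof}
Suppose that $x=x_P(e)\le\eps s$, and regard $P$ as the true profile. By Lemma \ref{lem:budget}, $\sum_{p\in S}y_P(p)\le2s$, so at least half of the points of $S$ have $y_P(p)\le4$. Let $M$ be a set of $\varphi s$ such points. For large $s$ we have $x+6\le\varphi s$.

The voters of $M$ lie as follows. The members of $\lceil x\rceil+5$ of these parties all report the same single alternative of type $e$. Every other voter $v$ of $M$ reports only $(v,Q,\emptyset)$, where $Q$ is the active set. By (M1) the common alternative receives mass at least $x+5-\xi$. Each liar had mass at most $x+4$ before, so she gains at least $1-\xi\ge1/B$.

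The ballots of the voters outside $S$, and the new ballots of type $\emptyset$, contain nothing that $S$ truly approves. They belong to at least $n-Bs+B(\varphi s-x-6)$ voters. Grouping these voters as in Lemma \ref{lem:budget}, we find that the alternatives truly approved by $S$ now have mass at most
\[
(1-\varphi)s+x+7\le(1-\varphi+4\eps)s .
\]
So the voters of $S$ are the group of a witness, a contradiction.
\end{proof}

\subsection{Removing a layer}

\begin{lemma}\label{lem:peel}
Let $P$ be a configuration on a copy $S$ of level $k\ge1$. For all but a fraction $\delta$ of the lines $L$ of $S$, there is a configuration $P'$ on $L$ such that
\[
x_{P'}(e)\le x_P(e)+2/\eps+1
\]
for every $e\in E(L)$ that is rich in neither $P$ nor $P'$.
\end{lemma}
\begin{proof}
Write $b=b_k$, $x=x_P$ and $y=y_P$, and let $Q$ be the active set of $P$.

\medskip\noindent\emph{Step 1: the line.} Define
\[
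\cost(L)=\sigma\sum_{f\in E(S):\,f\cap L\neq\emptyset}x(f).
\]
An edge meets at most $\sigma D$ lines, and $\sum_fx(f)\le2w_k$ by Lemma \ref{lem:budget} and \eqref{eq:z}. So $\sum_L\cost(L)\le2\sigma^2Dw_k$. At most $56\sigma^2D/\delta$ lines have cost above $b/28$, and by \eqref{eq:large} this is at most a fraction $\delta$ of all lines. Fix a line $L$ with $\cost(L)\le b/28$.

\medskip\noindent\emph{Step 2: the configuration $P'$ and its variants.} Number the parties of reserve $k$ so that the masses of their full ballots in $P$ are $u_1\ge\dots\ge u_5$. Obtain $Q'$ from $Q$ by deleting the points of $S\setminus L$ and parties $2,\dots,5$ of this reserve. Let $Z$ be the set of voters of the deleted parties, so that
\begin{equation}\label{eq:Z}
|Z|=B(z_k-z_{k-1}-b).
\end{equation}
Obtain $P'$ from $P$ by letting each $v\in Z$ report only $(v,Q',\emptyset)$. This is a configuration on $L$ with active set $Q'$.

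In a \emph{variant} of $P'$, each $v\in Z$ instead reports only $(v,Q',\tau_v)$, for some type $\tau_v$ disjoint from $Q'$. The triples that begin with $(v,Q')$ are consecutive, and no voter other than $v$ reports any of them. So every variant arises from $P'$ by an order-preserving renaming that fixes all ballots outside $Z$, and (M3) applies.

Suppose that some $e\in E(L)$ is rich in neither $P$ nor $P'$, and that
\begin{equation}\label{eq:jump}
x_{P'}(e)>x(e)+2/\eps+1 .
\end{equation}
Let $M=\{p\in e_k:y(p)\le2/\eps\}$. Since $\sum_{p\in e_k}y(p)\le h_P(e)\le2s_k$, we have $|M|\ge(1-\eps)s_k$. We will construct a variant that is a profitable manipulation of $P$, although no $\tau_v$ meets $M$. To do so, we assign a \emph{demand} $a(\tau)\ge0$ to certain types $\tau$.

\medskip\noindent\emph{Step 3: demands of the reserve.} Let $W$ be the mass in $P$ of the alternatives approved by reserve $k$. Each of them is approved by exactly two of its parties, so $u_1+\dots+u_5=2W$. By (M1), $u_i\ge b-1$ for all $i$. Therefore
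\begin{equation}\label{eq:u2}
u_2\le\tfrac12(u_1+u_2)\le W-\tfrac32(b-1).
\end{equation}
For some $i\ne1$, the alternatives of type $\{1,i\}$ have mass at least $u_1/4$. Applying (M1) to parties $1$ and $i$ together gives $2b-1\le u_1+u_i-u_1/4\le7u_1/4$. Thus
\begin{equation}\label{eq:u1}
u_1\ge(8b-4)/7 .
\end{equation}

Party $1$ is still active in $P'$, so there the four types $\{1,i\}$ have total mass at least $b-\xi$. By (M3) and $5\xi\le1$, there are $d_2,\dots,d_5\ge0$ with sum $b-1$ such that type $\{1,i\}$ has mass at least $d_i$ in \emph{every} variant. Put $\rho_i=u_i-d_i\ge0$ and
\[
c=W-\tfrac{15}{14}b+2 .
\]
By \eqref{eq:u2}, each $\rho_i$ is less than $c$. By \eqref{eq:u1}, $\rho_2+\dots+\rho_5=2W-u_1-(b-1)\le2c$.

Lay half-open arcs of lengths $\rho_2,\dots,\rho_5$ end to end around a circle of circumference $c$. No arc overlaps itself, and no position is covered more than twice. Label each position with a pair from $\{2,\dots,5\}$ that includes the indices of the arcs covering it. Let the demand of a pair be the total length with that label. The six demands sum to $c$, and the demands of the pairs containing $i$ sum to at least $\rho_i$.

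\medskip\noindent\emph{Step 4: demands of the points.} Each $f\in E(S)$ that is disjoint from $L$ has demand $a(f)=x(f)$. Each point $p\in S\setminus(L\cup M)$ has demand
\[
a(\{p\})=y(p)+\sum_{f\in E(S):\,p\in f,\ f\cap L\ne\emptyset}x(f).
\]
For such a point $p$, the demands of the types containing $p$ sum to \eqref{eq:util}. By Lemma \ref{lem:budget}, $\sum_fx(f)+\sum_py(p)\le z_k+1-W$. So the demands of this step sum to at most $z_k+1-W+\cost(L)$.

All types that were given a demand are disjoint from $Q'$. They are also disjoint from $M$, because the only edge of $E(S)$ that meets $M$ is $e$, and $e$ meets $L$.

\medskip\noindent\emph{Step 5: every liar gains.} For each type $\tau$ that was given a demand, set $\tau_v=\tau$ for $\lceil Ba(\tau)\rceil+2$ voters $v\in Z$. By the choice of $B$, this needs at most $B(1+\sum_\tau a(\tau))$ voters. By \eqref{eq:large} and the choice of $L$,
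\[
1+\sum_\tau a(\tau)\le z_k-b-\frac b{14}+\cost(L)+4\le z_k-b-z_{k-1}.
\]
So by \eqref{eq:Z} there are enough voters. Set $\tau_v=\emptyset$ for the rest of $Z$, and call the resulting variant $\tilde P$.

The voters of $Z$ report distinct singletons. Applying (M1) to each of them shows that every type $\tau$ with a demand has mass at least $a(\tau)+2/B-n\xi=a(\tau)+1/B$ in $\tilde P$. Now regard $P$ as the true profile and $\tilde P$ as the report. There are three kinds of liars.
\begin{itemize}
\item A point of $S\setminus(L\cup M)$ gains at least $1/B$, by Step 4.
\item Party $i\in\{2,\dots,5\}$ of the reserve receives at least $d_i+\rho_i+1/B=u_i+1/B$.
\item A point of $M$ had mass at most $x(e)+2/\eps$ in $P$. The alternatives of type $e$ are on the ballots of $e_{k-1}\subseteq L$, so by (M3) they have mass at least $x_{P'}(e)-\xi$ in $\tilde P$. By \eqref{eq:jump}, the point gains at least $1-\xi\ge1/B$.
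\end{itemize}

\noindent\emph{Step 6: a group loses.} Let $G$ consist of the voters of $e_{k-1}\cup M$. They all approve the alternatives of type $e$ in $P$. The liars in $G$ are the voters of $M$, and they form a fraction at most $\theta/(1+\theta)=\varphi$ of $G$. Moreover
\[
|G|/B\ge(1-\eps)(1+\theta)s_{k-1}=\frac{1-\eps}{1-\varphi}\,s_{k-1}.
\]
By (M3), the alternatives approved by $e_{k-1}$ have mass at most $h_{P'}(e)+\xi$ in $\tilde P$. Any other alternative that $G$ truly approves has a type that meets $S$ in a single point, and this point is in $M$. No party of $Q'$ approves such an alternative, and no singleton ballot of $\tilde P$ has a type that meets $M$. So these alternatives are unused in $\tilde P$, and by (M2) they have total mass at most $\xi$.

As $e$ is not rich in $P'$, the alternatives truly approved by $G$ have mass at most $(1+\eps)s_{k-1}+2\xi\le(1+2\eps)s_{k-1}$. Since $\eps\le1/4$, the ratio of the satisfaction of $G$ to its quota is at most
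\[
(1-\varphi)\,\frac{1+2\eps}{1-\eps}\le(1-\varphi)(1+4\eps)\le1-\varphi+4\eps .
\]
Hence $(P,\tilde P,G)$ is a witness. This contradiction rules out \eqref{eq:jump}.
\end{proof}

\subsection{The optimal price}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a configuration on the copy of level $K$, in which all parties are active. Going down the levels, whenever a copy has received a configuration, use Lemma \ref{lem:peel} to give configurations to all but a fraction $\delta$ of its lines.

Choose an edge $e$ uniformly at random. By (H2) it determines a chain of copies $S_K\supset\dots\supset S_0$ with $e\in E(S_k)$. Given $S_k$, the edge is uniform in $E(S_k)$, and $S_{k-1}$ is a uniform line of $S_k$. So the probability that some copy in the chain has no configuration is at most $K\delta$. By Lemma \ref{lem:budget}, the probability that $e$ is rich in one of the configurations of its chain is at most $13(K+1)\delta/\eps$. These two bounds sum to at most $14/15$.

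Hence some edge $e$ has configurations $P_K,\dots,P_0$ along its whole chain, and is rich in none of them. At the top, $x_{P_K}(e)\le h_{P_K}(e)\le2\theta^Ks\le\eps s/2$. Applying Lemma \ref{lem:peel} at each level gives, for large $s$,
\[
x_{P_0}(e)\le\eps s/2+K(2/\eps+1)\le\eps s .
\]
This contradicts Lemma \ref{lem:bottom}, so a witness exists.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\vr$ range over the rules that satisfy wPJR asymptotically. For every $\varphi\in[0,1]$,
\[
\lim_{n\to\infty}\ \sup_{\vr}\gamma_n(\vr,\varphi)=\max\Big(1-\varphi,\frac12\Big),
\qquad\text{and so}\qquad
\lim_{n\to\infty}\ \inf_{\vr}\PoM_n(\vr)=2 .
\]
The limits are the same if $\vr$ must also be online and OSP. They are also the same if $\vr$ may be offline but must satisfy PJR exactly.
\end{corollary}
\begin{proof}
Theorem \ref{thm:upper}, and Proposition \ref{prop:ejr} applied to an offline EJR rule, show that the stated guarantee is achieved in each class. For the converse, the case $\varphi=0$ follows by taking $G=N$ in a unanimous profile. For $\varphi>0$, apply Theorem \ref{thm:lower} with a rational $\varphi'<\min(\varphi,1/2)$. It gives $\gamma_n(\vr,\varphi)\le1-\varphi'+4\eps$ for every $\vr$ and all $n\ge n_0(\varphi',\eps)$. Let $\eps\to0$ and $\varphi'\to\min(\varphi,1/2)$.
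\end{proof}

The proof of Theorem \ref{thm:lower} uses only the frequencies of alternatives in static profiles. It therefore also applies to randomized rules, if satisfaction is read in expectation throughout. For the same reason it applies to budget division rules that spend at least $|G|/n$ on the alternatives approved by any group $G$ with a common alternative.

\section{Conclusion and open problems}

Among asymptotically proportional rules, the factor $n$ of Borodin and Lueger can be improved to $2$, and in large electorates no further. Strategyproofness does not bring the price down, as TSD shows. It is enough, however, that every cohesive group has one well-satisfied member, and an online rule can ensure this up to an additive constant.

Our online rule does not claim exact PJR, and Perpetual Phragm\'en, which satisfies it, has linear price. We do not know whether an online rule can combine exact PJR with a constant price. We also do not know whether a rule can keep more than half of every quota by giving up asymptotic proportionality on truthful ballots.

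The lower bound uses very many voters and alternatives, so the optimal price for a given $n$, or for few alternatives, remains open. Finally, one could require the liars' reports to be stable against further deviations. This leads to the equilibrium analysis proposed in \cite{BL}, which our results do not settle.

\end{document}
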